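# A Short Robustness Analysis of Online Identification-based Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

This article revisits the two input-to-state stability theorems of Song and Iannelli on recursive least squares coupled with policy iteration. The setting is the linear quadratic regulator for a stabilizable and detectable plant, with bounded adversarial noise and locally persistent data. We give short, self-contained proofs that replace the perturbation calculations by the mean value inequality and one compactness argument. Their second theorem assumes a small initial model error, small noise and an initial gain that is optimal for the initial model. We obtain it for every contraction rate, with no data bound among the hypotheses. Their first theorem allows an arbitrary initial model and is false as stated: we construct a run, with a singular state weight, that satisfies its hypotheses and has unbounded cost kernels. We prove that its estimate holds exactly when the kernels are bounded, with non-explicit constants that depend only on the plant, the weights and that bound.

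## 1 Introduction

Indirect data-driven control estimates a model from measurements and designs a controller for the estimate. When both tasks run online, the controller shapes the data and the data shape the controller. A guarantee must then cover the whole loop.

In this article, we consider the linear quadratic regulator (LQR), with recursive least squares (RLS) as the estimator and Hewer's policy iteration (PI) [2] as the design method. Song and Iannelli [1] call this scheme ORLS+PI and state two input-to-state stability (ISS) theorems for it. The first [1, Theorem 4] allows any initial model. Its proof imports a contraction estimate and a perturbation calculation for inverse Lyapunov operators from [3]. The second [1, Theorem 5] assumes small errors. Its proof imports the robustness theorem of [4] and needs bounds on the state and the data before it can bound the estimation error.

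The closest other analysis is by Pang and Jiang [5], who consider errors in the policy evaluation. They prove local ISS and, for a positive definite state weight, reach arbitrary stabilizing initial gains through a separate finite-horizon argument. Rodríguez, Sosa and Becerril [6] give local bounds with explicit constants for evaluation errors, also with a positive definite state weight.

Our proofs rest on three observations. First, the RLS error can be bounded without bounding the data, so the loop can be analyzed as a cascade. This is the usual signal-to-noise estimate for least squares, used for adaptive LQR in [7]. Second, the PI map attains its minimum at the optimal kernel, so its derivative vanishes there. The vanishing derivative is a classical property of Newton's method [8]; see [9] for a recent use in PI. Third, compactness turns Hewer's monotonicity [2] into a one-step ISS inequality on any bounded set of policy costs. We have not seen this last step in earlier work. The only control-theoretic result we quote is the existence and uniqueness theorem for the Riccati equation.

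The contributions are the following:

- A proof of the estimate in [1, Theorem 4] for every run that satisfies its hypotheses and has bounded kernels. Boundedness is not assumed in [1]. We show that it is necessary and that it does not follow from the other hypotheses.
- A proof of [1, Theorem 5] for every rate in $(0,1)$, under a smallness condition on the initial error and the noise that involves no data bound.

Section 2 introduces the setting and the properties of PI. Section 3 treats RLS, and Section 4 treats the coupled scheme. Section 5 gives counterexamples to the uncorrected statement, and Section 6 concludes. The proofs are in Appendix A.

**Notations.** The symbol $|\cdot|$ is the Frobenius norm of a matrix or the Euclidean norm of a vector, and $\|Y\|_\infty:=\sup_t|Y_t|$. Symmetric matrices are ordered by $\succeq$. Numbered statements of [1] refer to the arXiv version.

## 2 Problem Setting and Preliminaries

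The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t=\theta d_t+w_t,\qquad \theta:=[A\ \ B],\quad d_t:=\begin{bmatrix}x_t\\u_t\end{bmatrix},\quad t\ge1, \tag{1}$$
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $\|w\|_\infty<\infty$. The stage cost is $x^\top Qx+u^\top Ru$, where $Q\succeq0$ and $R\succ0$.

For a model $\vartheta=[\tilde A\ \ \tilde B]$, define
$$\mathcal T_\vartheta(K,P):=Q+K^\top RK+(\tilde A+\tilde BK)^\top P(\tilde A+\tilde BK),$$
$$\mathcal K_\vartheta(P):=-(R+\tilde B^\top P\tilde B)^{-1}\tilde B^\top P\tilde A.$$
For $P\succeq0$ and $K'=\mathcal K_\vartheta(P)$, completing the square gives
$$\mathcal T_\vartheta(K,P)-\mathcal T_\vartheta(K',P)=(K-K')^\top(R+\tilde B^\top P\tilde B)(K-K')\succeq0. \tag{2}$$

We call $\vartheta$ *admissible* if $(\tilde A,\tilde B)$ is stabilizable and $(\tilde A,Q)$ is detectable. This is an open condition. For an admissible model, the Riccati equation
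$$P=\mathcal T_\vartheta(\mathcal K_\vartheta(P),P) \tag{3}$$
has exactly one positive semidefinite solution $P^*_\vartheta$, and the gain $\mathcal K_\vartheta(P^*_\vartheta)$ is stabilizing [10]. Detectability is not named in [1], but it is the standard condition for this property, which [1] uses throughout. It is automatic if $Q\succ0$.

We assume that $\theta$ is admissible and write $P^*:=P^*_\theta$ and $K^*:=\mathcal K_\theta(P^*)$.

### 2.1 Policy Iteration

A gain $K$ *stabilizes* $\vartheta$ if $\tilde A+\tilde BK$ is Schur stable. In that case the order-preserving affine map $\mathcal T_\vartheta(K,\cdot)$ has a unique fixed point $\mathcal P_\vartheta(K)\succeq0$, and its iterates converge to this point from any start. We call $\mathcal P_\vartheta(K)$ the *kernel* of $K$. The following facts go back to [2].

**Lemma 1 (Comparison).** *Let $\vartheta$ be admissible.*

*(a) If $P\succeq0$ and $\mathcal T_\vartheta(K,P)\preceq P$, then $K$ stabilizes $\vartheta$ and $\mathcal P_\vartheta(K)\preceq P$.*

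*(b) If $K$ stabilizes $\vartheta$, then $\mathcal P_\vartheta(K)\succeq P^*_\vartheta$.*

#### 2.1.1 PI System Analysis

One policy improvement followed by one policy evaluation is the map
$$\Phi(\vartheta,P):=\mathcal P_\vartheta(\mathcal K_\vartheta(P)).$$
Its domain $\mathcal D$ consists of the pairs $(\vartheta,P)$, with $P$ symmetric, for which $R+\tilde B^\top P\tilde B\succ0$ and $\mathcal K_\vartheta(P)$ stabilizes $\vartheta$. This set is open. On $\mathcal D$, the value of $\Phi$ is found by solving two nonsingular linear systems, so $\Phi$ is smooth by Cramer's rule. Moreover, $(\theta,P^*)\in\mathcal D$ and $\Phi(\theta,P^*)=P^*$.

**Lemma 2 (Contraction near the optimum).** *For every $\sigma\in(0,1)$ there are $r,\varepsilon,L>0$ such that*
$$\mathcal U:=\{(\vartheta,P):|\vartheta-\theta|\le\varepsilon,\ |P-P^*|\le r\}\subset\mathcal D$$
*and, for any two points of $\mathcal U$,*
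$$|\Phi(\vartheta,P)-\Phi(\vartheta',P')|\le\sigma|P-P'|+L|\vartheta-\vartheta'|. \tag{4}$$

Far from $P^*$, we use the fact that each iterate comes from evaluating some gain on the preceding model.

**Lemma 3 (Contraction on bounded sets).** *For every $p>0$ there are $c\in(0,1)$ and $C,\varepsilon_p>0$ with the following property. Suppose that $P=\mathcal T_\vartheta(K,P)\succeq0$ and $|P-P^*|\le p$, and that $\delta:=\max\{|\vartheta-\theta|,|\vartheta'-\theta|\}\le\varepsilon_p$. Then $(\vartheta',P)\in\mathcal D$ and*
$$|\Phi(\vartheta',P)-P^*|\le c|P-P^*|+C\delta. \tag{5}$$

Lemmas 1–3 are proved in Appendix A.1.

### 2.2 Recursive Least Squares

Starting from $\hat\theta_0$ and $H_0=aI$ with $a>0$, RLS computes
$$H_t=H_{t-1}+d_td_t^\top,\qquad \hat\theta_t=\hat\theta_{t-1}+(x_{t+1}-\hat\theta_{t-1}d_t)d_t^\top H_t^{-1}. \tag{6}$$
Equivalently, $\hat\theta_tH_t=\hat\theta_{t-1}H_{t-1}+x_{t+1}d_t^\top$. By (1), the error $\Delta\theta_t:=\hat\theta_t-\theta$ satisfies $\Delta\theta_tH_t=\Delta\theta_{t-1}H_{t-1}+w_td_t^\top$. Summing gives
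$$\Delta\theta_t=a\,\Delta\theta_0H_t^{-1}+W_tD_t^\top H_t^{-1}, \tag{7}$$
where $W_t:=[w_1\ \cdots\ w_t]$ and $D_t:=[d_1\ \cdots\ d_t]$.

## 3 Recursive Least Squares without a Data Bound

We use the two conditions on the data from [1].

**Assumption 1 (Local persistency).** There are integers $M_d,N_d\ge1$ and a number $\alpha_d>0$ such that $\sum_{k=jM_d+1}^{jM_d+N_d}d_kd_k^\top\succeq\alpha_dI$ for every integer $j\ge0$.

**Assumption 2 (Bounded data).** $\|d\|_\infty\le\bar d<\infty$.

Set
$$\mu:=\frac{\min(a,\alpha_d)}{M_d+N_d},\qquad \eta:=\frac{n_x+n_u}{\mu},\qquad \beta_\theta(s,t):=\frac{as}{\mu t}.$$
These are the same $\eta$ and $\beta_\theta$ as in [1].

**Theorem 1 (RLS error).** *Under Assumption 1, for all $t\ge1$,*
$$|\Delta\theta_t|\le\min\Big\{1,\frac a{\mu t}\Big\}|\Delta\theta_0|+\Big(\frac1{\mu t}\sum_{k=1}^t|w_k|^2\Big)^{1/2}. \tag{8}$$
*If Assumption 2 also holds, then $\mu^{-1/2}\le\bar d\eta$, and hence*
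$$|\Delta\theta_t|\le\beta_\theta(|\Delta\theta_0|,t)+\bar d\eta\|w\|_\infty. \tag{9}$$

The proof is in Appendix A.2. At time $t$, the proof of (8) uses only the persistency windows completed by then. The size of the state does not enter (8), so we can apply it before we know that the closed loop is stable.

## 4 Online Identification-based Policy Iteration

### 4.1 Algorithm Definition

Choose a model $\hat\theta_0$ and a gain $\hat K_0$ that stabilizes it, and put $\hat P_0:=\mathcal P_{\hat\theta_0}(\hat K_0)$. For $t=1,2,\dots$, ORLS+PI performs three steps:

- Improve and evaluate the policy:
$$\hat K_t=\mathcal K_{\hat\theta_{t-1}}(\hat P_{t-1}),\qquad \hat P_t=\mathcal T_{\hat\theta_{t-1}}(\hat K_t,\hat P_t). \tag{10}$$
- Apply $u_t=\hat K_tx_t+e_t$, where the excitation satisfies $\|e\|_\infty\le\bar e$.
- Compute $\hat\theta_t$ from (6).

The *optimal initialization* takes $\hat K_0$ to be the LQR gain of $\hat\theta_0$. Then $\hat K_1=\hat K_0$ and $\hat P_1=\hat P_0=P^*_{\hat\theta_0}$, and the scheme is [1, Algorithm 3].

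Whenever all pairs $(\hat\theta_t,\hat P_t)$ lie in $\mathcal D$, each evaluation has a unique solution. The algorithm is then the dynamical system
$$\hat\theta_t=(\hat\theta_{t-1}H_{t-1}+x_{t+1}d_t^\top)H_t^{-1},\qquad \hat P_{t+1}=\Phi(\hat\theta_t,\hat P_t), \tag{11}$$
with $H_t=H_0+D_tD_t^\top$. This is the representation [1, (32)], with the indices of its first equation corrected.

### 4.2 Convergence Analysis of ORLS+PI Algorithm

The first result uses the counterpart of [1, Assumption 3].

**Assumption 3.** For all $t\ge0$, the estimate $\hat\theta_t$ is admissible, and the computed kernel satisfies $\hat P_t\succeq P^*_{\hat\theta_t}$.

**Theorem 2 (Arbitrary initial model).** *Under Assumption 3, ORLS+PI has the representation (11). If Assumptions 1 and 2 also hold, then:*

1. *The estimation error satisfies (9).*
2. *There exist $c\in(0,1)$ and $\bar C>0$ such that*
$$|\hat P_t-P^*|\le c^t|\hat P_0-P^*|+\frac{\bar C}{1-c}\|\Delta\theta\|_\infty\quad\text{for all }t\ge0 \tag{12}$$
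*if and only if $\{\hat P_t\}$ is bounded. If $\sup_t|\hat P_t-P^*|\le p$, then $c$ and $\bar C$ can be chosen to depend only on $(A,B,Q,R,p)$.*
3. *If $\{\hat P_t\}$ is bounded and the initialization is optimal, the first term on the right of (12) can be omitted. After enlarging $\bar C$, (12) then holds with any prescribed $c\in(0,1)$.*

The proof is in Appendix A.3. It does not use the form of $u_t$, so it also covers off-policy data.

**Remark 1 (Relation to [1, Theorem 4]).** That theorem asserts (12) without boundedness, and its proof takes $\bar C$ to depend only on $(A,B,Q,R)$. Section 5 shows that boundedness cannot be dropped and that the constants cannot be chosen from $(A,B,Q,R)$ alone. Theorem 2 gives (12) for every run on which an estimate of this form is true. For the initialization of [1, Algorithm 3], item 3 allows the nominal PI rate $c$ used in [1].

The second result needs neither Assumptions 2 and 3 nor boundedness of the kernels.

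**Theorem 3 (Small initial error and noise).** *For every $\sigma\in(0,1)$ there are $\varepsilon,L>0$, depending only on $(A,B,Q,R,\sigma)$, with the following property. Let Assumption 1 hold, let the initialization be optimal, and suppose that*
$$|\Delta\theta_0|+\mu^{-1/2}\|w\|_\infty\le\varepsilon. \tag{13}$$
*Then ORLS+PI is well defined and has the representation (11). Every $\hat K_t$ stabilizes the plant, and the data are bounded. For every $\bar D\ge\|d\|_\infty$ and all $t\ge1$,*
$$|\hat P_t-P^*|\le\sigma^t|\hat P_0-P^*|+\frac L{1-\sigma}\|\Delta\theta\|_\infty, \tag{14a}$$
$$|\Delta\theta_t|\le\beta_\theta(|\Delta\theta_0|,t)+\bar D\eta\|w\|_\infty. \tag{14b}$$

The proof is in Appendix A.4. Theorem 1 keeps the estimates near $\theta$, and Lemma 2 then keeps the kernels near $P^*$. Boundedness of the data comes last, as a consequence.

**Remark 2 (Relation to [1, Theorem 5]).** Assumption 4 of [1] requires
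$$\beta_\theta(|\Delta\theta_0|,1)+\bar D\eta\|w\|_\infty\le\min\{\bar a_p,\bar b_p\}. \tag{15}$$
Here $\bar D$ bounds the data, and $\bar a_p,\bar b_p$ are thresholds whose existence is asserted. Since $a/\mu\ge1$ and $\bar D\eta\ge\mu^{-1/2}$, condition (15) with $\bar a_p=\bar b_p=\varepsilon$ implies (13). Theorem 3 therefore contains [1, Theorem 5], with $\bar p_a+\bar p_b=L$.

The formula for $\bar D$ in [1] presumes that the closed loop contracts the Euclidean norm, which Schur stability does not guarantee. Appendix A.4 gives the formula in an adapted norm.

**Corollary 1 (Vanishing noise).** *Assume the hypotheses of Theorem 3, or Assumptions 1–3 with bounded kernels. If $w_t\to0$, then $\hat\theta_t\to\theta$, $\hat P_t\to P^*$ and $\hat K_t\to K^*$.*

Indeed, (8) gives $\Delta\theta_t\to0$. Taking upper limits in the one-step inequality (16) or (17) below gives $\hat P_t\to P^*$. The gains then converge by continuity.

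## 5 Counterexamples

This section shows that the corrections in Theorem 2 are needed. The proofs of Theorems 1–3 do not use it.

### 5.1 Dependence of the constants on the kernel bound

Take $A=2$, $B=Q=R=1$ and $\hat\theta_0=[2\ \ b]$ with $0<b<1$, and use the optimal initialization. Let $d_t$ alternate between $(0,1)^\top$ and $(b,-2)^\top$. These data are bounded and locally persistent. They arise from a bounded excitation and the noise $w_t=(b-1)u_t$.

Since $x_{t+1}=\hat\theta_0d_t$, the estimate never changes. Thus Assumption 3 holds, $\|\Delta\theta\|_\infty<1$, and $\hat P_t$ is constant. The Riccati equation $\hat P_t=1+4\hat P_t/(1+b^2\hat P_t)$ gives $\hat P_t>3/b^2$. Letting $t\to\infty$ in (12) yields
$$\frac{\bar C}{1-c}\ge\frac3{b^2}-P^*.$$
As $b$ is arbitrary, no constants that depend only on $(A,B,Q,R)$ can work.

### 5.2 A run with unbounded kernels

Letting the constants depend on the run does not repair the statement.

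**Proposition 1.** *Let $n_x=2$, $n_u=1$, $Q=\operatorname{diag}(1,0)$, $R=1$ and $H_0=2I$. For every admissible plant there is an optimally initialized run, with bounded noise and bounded excitation, that satisfies Assumptions 1–3 and has $\sup_t|\hat P_t|=\infty$. On this run, (12) fails for all $c\in(0,1)$ and $\bar C>0$.*

The construction is in Appendix A.5. The noise drives an uncontrollable, unpenalized mode of the estimated model toward the unit circle. The optimal kernel is unaffected, but the small gain error left by PI is amplified without bound. We do not settle whether Assumptions 1–3 force bounded kernels when $Q\succ0$.

## 6 Conclusion

We derived ISS estimates for ORLS+PI from a least-squares bound, the mean value inequality and a compactness argument. With locally persistent data, a small initial error, small noise and the optimal initialization, this recovers [1, Theorem 5]. For an arbitrary initial model under Assumptions 1–3, the kernel estimate of [1, Theorem 4] holds exactly when the kernels are bounded, and they need not be. The method does not give numerical values for the PI constants.

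## A Technical Proofs

### A.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* (a) Suppose that $(\tilde A+\tilde BK)v=\lambda v$ with $|\lambda|\ge1$ and $v$ complex. The hypothesis gives
$$v^{\mathsf H}(Q+K^\top RK)v\le(1-|\lambda|^2)\,v^{\mathsf H}Pv\le0.$$
Hence $Qv=0$ and $Kv=0$, so $\tilde Av=\lambda v$. Detectability forces $v=0$, and $K$ is therefore stabilizing. The iterates of $\mathcal T_\vartheta(K,\cdot)$ starting at $P$ decrease and converge to $\mathcal P_\vartheta(K)$.

(b) By (2) and (3), $\mathcal T_\vartheta(K,P^*_\vartheta)\succeq P^*_\vartheta$. The iterates starting at $P^*_\vartheta$ therefore increase and converge to $\mathcal P_\vartheta(K)$. ∎

*Proof of Lemma 2.* By Lemma 1(b), $\Phi(\theta,P)\succeq P^*=\Phi(\theta,P^*)$ for all symmetric $P$ near $P^*$. For each vector $x$, the function $P\mapsto x^\top\Phi(\theta,P)x$ thus has a local minimum at $P^*$. Since $\Phi$ takes symmetric values, it follows that $\partial_P\Phi(\theta,P^*)=0$.

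By continuity, on a small product of closed balls $\mathcal U\subset\mathcal D$, the operator norm of $\partial_P\Phi$ is at most $\sigma$ and that of $\partial_\vartheta\Phi$ is at most some $L$. The mean value inequality on the convex set $\mathcal U$ gives (4). ∎

*Proof of Lemma 3.* Suppose the lemma fails. Then for each $j\ge2$ there is a tuple $(\vartheta_j,\vartheta_j',K_j,P_j)$ that violates it with $c=1-1/j$, $C=j$ and $\varepsilon_p=1/j$. Both models tend to $\theta$. The matrices $P_j$ are bounded, and so are the gains, because $K_j^\top RK_j\preceq P_j$. Along a subsequence, $(K_j,P_j)\to(K,P)$ with $P=\mathcal T_\theta(K,P)\succeq0$.

By (2), $\mathcal T_\theta(\mathcal K_\theta(P),P)\preceq P$. Lemma 1 then shows that $(\theta,P)\in\mathcal D$ and that $P':=\Phi(\theta,P)$ satisfies $P^*\preceq P'\preceq P$. The Frobenius inner product of two positive semidefinite matrices is nonnegative, so
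$$|P-P^*|^2\ge|P-P'|^2+|P'-P^*|^2.$$

Since $\mathcal D$ is open, $(\vartheta'_j,P_j)\in\mathcal D$ for large $j$, and it must be (5) that fails. Passing to the limit gives $|P'-P^*|\ge|P-P^*|$. Hence $P'=P$. This means that $P$ solves (3), so $P=P^*$.

Thus $(\vartheta_j',P_j)\to(\theta,P^*)$. For large $j$, Lemma 2 with $\sigma=1/2$ gives
$$|\Phi(\vartheta_j',P_j)-P^*|\le\tfrac12|P_j-P^*|+L|\vartheta_j'-\theta|.$$
Once $j\ge L$, this implies (5) for the $j$th tuple, a contradiction. ∎

### A.2 Proof of Theorem 1

Let $\ell:=M_d\lceil N_d/M_d\rceil\le M_d+N_d$. Each block $\{i\ell+1,\dots,(i+1)\ell\}$ contains a persistency window. Therefore
$$\lambda_{\min}(H_t)\ge a+\alpha_d\lfloor t/\ell\rfloor\ge\max\{a,\mu t\}.$$
This bounds the first term of (7) as claimed in (8).

For the second term, $D_tD_t^\top\preceq H_t$ gives
$$H_t^{-1}D_tD_t^\top H_t^{-1}\preceq H_t^{-1}\preceq(\mu t)^{-1}I.$$
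So $D_t^\top H_t^{-1}$ has spectral norm at most $(\mu t)^{-1/2}$, and $|W_tD_t^\top H_t^{-1}|\le|W_t|(\mu t)^{-1/2}$. This proves (8).

Under Assumption 2, the first window gives $\alpha_d\le N_d\bar d^2$. Hence $\mu\le\bar d^2$ and $\mu^{-1/2}\le\bar d/\mu\le\bar d\eta$. Now (9) follows from (8). ∎

### A.3 Proof of Theorem 2

Assumption 3 gives $\hat P_t\succeq0$ for all $t$. By (10) and Lemma 1(a), $\hat K_{t+1}$ stabilizes $\hat\theta_t$. Thus $(\hat\theta_t,\hat P_t)\in\mathcal D$, which proves (11).

Item 1 is Theorem 1. In particular $\|\Delta\theta\|_\infty<\infty$, so (12) implies that $\{\hat P_t\}$ is bounded.

Conversely, suppose that $\sup_t|\hat P_t-P^*|\le p$ for some $p>0$. Take $c,C,\varepsilon_p$ from Lemma 3, and set
$$\bar C:=\max\{C,p/\varepsilon_p\},\qquad \delta_t:=\max\{|\Delta\theta_{t-1}|,|\Delta\theta_t|\},$$
with the convention $\hat\theta_{-1}:=\hat\theta_0$. We claim that
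$$|\hat P_{t+1}-P^*|\le c|\hat P_t-P^*|+\bar C\delta_t,\qquad t\ge0. \tag{16}$$
If $\delta_t\le\varepsilon_p$, this is Lemma 3 applied to $(\hat\theta_{t-1},\hat\theta_t,\hat K_t,\hat P_t)$. Otherwise, the left side is at most $p\le\bar C\delta_t$. Iterating (16) proves (12).

Under the optimal initialization, $\hat P_1=\hat P_0$. Then (16) at $t=0$ gives
$$|\hat P_0-P^*|\le\frac{\bar C}{1-c}\|\Delta\theta\|_\infty,$$
and (16) propagates this bound to all $t$. Replacing $\bar C$ by $\bar C/(1-c)$ makes (12) valid with any rate in $(0,1)$. ∎

### A.4 Proof of Theorem 3

Take $r,\varepsilon,L$ from Lemma 2. Since $A+BK^*$ is Schur stable, it is a strict contraction in some norm $|\cdot|_*\ge|\cdot|$ on $\mathbb R^{n_x}$. Shrink $r$ and $\varepsilon$ so that, on $\mathcal U$, every matrix $A+B\mathcal K_\vartheta(P)$ contracts this norm by a common factor $\rho<1$. Then shrink $\varepsilon$ so that $L\varepsilon\le(1-\sigma)r$ and all models within distance $\varepsilon$ of $\theta$ are admissible. By (4),
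$$|\Phi(\vartheta,P)-P^*|\le\sigma|P-P^*|+L|\vartheta-\theta|\le r\quad\text{on }\mathcal U. \tag{17}$$

By (4), (13) and (17), $\Phi(\hat\theta_0,\cdot)$ is a contraction of the ball $|P-P^*|\le r$ into itself. Its fixed point is a positive semidefinite solution of (3) for $\hat\theta_0$, so it equals $\hat P_0$. Hence $(\hat\theta_0,\hat P_0)\in\mathcal U$.

If $(\hat\theta_t,\hat P_t)\in\mathcal U$, the next step of the algorithm is well defined. Inequality (17) gives $|\hat P_{t+1}-P^*|\le r$, while (8) and (13) give $|\Delta\theta_{t+1}|\le\varepsilon$. By induction the run stays in $\mathcal U$. This proves (11) and shows that all gains stabilize the plant. Iterating (17) proves (14a).

Finally, $|x_{t+1}|_*\le\rho|x_t|_*+|Be_t+w_t|_*$. With $\bar K:=\max_{\mathcal U}|\mathcal K_\vartheta(P)|$, we obtain
$$|d_t|\le(1+\bar K)\max\Big\{|x_1|_*,\ \frac{\sup_k|Be_k+w_k|_*}{1-\rho}\Big\}+\bar e. \tag{18}$$
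The data are therefore bounded, and (14b) is (9). ∎

One may also impose (15) with $\bar D$ defined in advance as the right side of (18), as is done in [1]. The same induction applies. If the pairs up to time $t-1$ lie in $\mathcal U$, then $|d_k|\le\bar D$ for $k\le t$, so the second term of (7) has norm at most $\bar D\|w\|_\infty/\mu$. Condition (15) then gives $|\Delta\theta_t|\le\varepsilon$.

### A.5 Proof of Proposition 1

Write $x=(y,z)^\top$ and $\varphi:=(1+\sqrt5)/2$. For $0<\lambda<1$, the model
$$\vartheta(\lambda):=\begin{bmatrix}1&0&1\\0&\lambda&0\end{bmatrix}$$
is admissible. Its optimal kernel is $\operatorname{diag}(\varphi,0)$, independently of $\lambda$.

**One PI step.** Call $P=\begin{bmatrix}g&q\\q&s\end{bmatrix}\succeq0$ *regular* if $g>\varphi$ and $q\ne0$. For regular $P$, put $f:=1/(1+g)$. The improved gain for $\vartheta(\lambda)$ is $[k_1\ \ k_2]=-f[g\ \ \lambda q]$, and the closed loop $\begin{bmatrix}f&k_2\\0&\lambda\end{bmatrix}$ is stable. The entries of $P'=\Phi(\vartheta(\lambda),P)$ satisfy
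$$g'-\varphi=\frac{(g/\varphi-1)^2}{g^2+2g},\qquad g-g'=\frac{(g+1)(g^2-g-1)}{g^2+2g},\qquad q'=\frac{fk_2(g'-g)}{1-f\lambda}.$$
Thus $\varphi<g'<g$, and $P'$ is regular. Also $|k_1|<1$ and $|q'|\le|k_2|\le|q|$, so the gains stay bounded along any sequence of such steps.

The entry $s'$ is the cost of the model trajectory starting at $(0,1)^\top$. Along it, $z_i=\lambda^i$ and $(k_2z_i)^2=(u_i-k_1y_i)^2\le2(y_i^2+u_i^2)$. Hence, for fixed regular $P$,
$$s'\ge\frac{(f\lambda q)^2}{2(1-\lambda^2)}\longrightarrow\infty\quad\text{as }\lambda\uparrow1. \tag{19}$$

**Initialization.** Let
$$d_1:=(\lambda_0,1,-\lambda_0)^\top,\qquad \hat\theta_0:=\vartheta(\lambda_0)+\tfrac12\begin{bmatrix}1\\0\end{bmatrix}d_1^\top.$$
This admissible model reads $y^+=\kappa y+z/2+bu$ and $z^+=\lambda_0z$, where $\kappa=1+\lambda_0/2$ and $b=1-\lambda_0/2$. By (3), the entries of $\hat P_1=\hat P_0=P^*_{\hat\theta_0}$ satisfy
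$$g=1+\kappa f_0g,\qquad q=f_0(g/2+\lambda_0q),\qquad f_0:=\kappa/(1+b^2g).$$
As $\lambda_0\uparrow1$, we have $g\to3+\sqrt{13}$ and $f_0\to6/(7+\sqrt{13})<1$. Thus $q$ has a finite positive limit. Moreover $s\to\infty$, because $z_i/2=y_{i+1}-\kappa y_i-bu_i$ bounds $\sum_iz_i^2=1/(1-\lambda_0^2)$ by a fixed multiple of the cost from $(0,1)^\top$.

We can therefore fix $\lambda_0\in[1-2^{-11},1)$ such that $\hat P_1$ is regular and $\hat P_1\succeq\operatorname{diag}(\varphi,0)$.

**Data.** Let $\lambda_t=\lambda_{t-1}$ unless $t\equiv3\pmod4$. The remaining values are chosen below. For $t\ge2$, prescribe:

| $t \bmod 4$ | $2$ | $3$ | $0$ | $1$ |
|---|---|---|---|---|
| $y_t$ | $-1$ | $0$ | $0$ | $\lambda_{t-1}$ |
| $u_t$ | $1$ | $0$ | $\lambda_{t-1}$ | $-1-\lambda_{t-1}$ |

Starting from $z_1=1$, put
$$z_{t+1}:=\lambda_{t-1}z_t+(\lambda_t-\lambda_{t-1})\frac{h_t}{z_t},\qquad h_t:=2+\sum_{k=1}^tz_k^2.$$

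We check by induction that $\hat\theta_t=\vartheta(\lambda_t)$ for $t\ge1$.

- At $t=1$, update (6) is equivalent to $2(\hat\theta_1-\hat\theta_0)=(x_2-\hat\theta_1d_1)d_1^\top$. The matrix $\vartheta(\lambda_0)$ satisfies this equation.
- At later times $t\not\equiv3$, the prediction error is zero, so the estimate is unchanged.
- At $t\equiv3$, we have $d_t=(0,z_t,0)^\top$. The sums of $y_kz_k$ and of $u_kz_k$ vanish over $\{1,2\}$ and over each triple $\{4j,4j+1,4j+2\}$ with $j\ge1$, since $z_k$ is geometric on each of these sets. Hence $H_td_t=h_td_t$, and (6) changes only the entry $\lambda_{t-1}$, replacing it by $\lambda_t$.

**Choice of $\lambda_t$.** At a time $t\equiv3$, the kernel $\hat P_t$ is already determined and regular. By (19), we can choose $\lambda_t\in(\lambda_{t-1},1)$ with $|\hat P_{t+1}|\ge t$ and $1-\lambda_t\le2^{-t-12}$. The kernels are then unbounded, and $1-\lambda_{t-1}\le2^{-t-8}$ for all $t\ge1$.

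As long as $z_1,\dots,z_t\in[1/2,2]$, we have
$$|z_{t+1}-z_t|\le(6+8t)(1-\lambda_{t-1})\le14t\,2^{-t-8}.$$
These bounds sum to less than $1/2$, so $z_t\in[1/2,2]$ for all $t$.

**Verification of the assumptions.** The data are bounded, so Assumption 2 holds. The noise $w_t:=x_{t+1}-\theta d_t$ and the excitation $e_t:=u_t-\hat K_tx_t$ that generate them are bounded as well.

The matrices $[d_{4j+2}\ \ d_{4j+3}\ \ d_{4j+4}]$ have bounded entries and determinants of modulus at least $1/4$. This gives Assumption 1 with $M_d=N_d=4$.

Assumption 3 holds at $t=0,1$ by the initialization. For $t\ge2$, Lemma 1(b) gives $\hat P_t\succeq\operatorname{diag}(\varphi,0)=P^*_{\hat\theta_t}$.

Since $\|\Delta\theta\|_\infty$ is finite and the kernels are unbounded, (12) fails for every choice of constants. ∎
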